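\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\trn}{\operatorname{tr}_n}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}

\title{Spectral alignment of kernel matrices and the geometry of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
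\maketitle

\begin{abstract}
Kernel matrices for Mat\'ern kernels of different smoothness have been observed to have nearly the same eigenvectors. We determine when this spectral alignment is asymptotically exact, for point sets in a fixed space $\R^d$ that are Ahlfors regular of some dimension $s>0$ above a resolution $h$.

For $1\ll n\ll h^{-s}$, the leading eigenspaces with dimension of order $n$ are asymptotically the same for all values of the smoothness if and only if $s$ is an integer and, at scale $n^{-1/s}$ and around most points, the data look like an $s$-dimensional plane with one common density. The same condition characterizes the alignment of all Gaussian kernels with shape parameters of order $n^{2/s}$. For locally flat data of varying density we compute the limit law of the eigenvector overlaps. Finally, for quasi-uniform points, all Mat\'ern kernels align over the whole spectrum if and only if $s=1$ and the points are asymptotically equispaced along straight pieces.
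\end{abstract}

\section{Introduction}

The leading eigenvectors of a kernel matrix $k(X,X)$ carry much of the information that kernel methods extract from a point set $X\subset\R^d$. They underlie kernel principal component analysis \cite{SSM}, yield the best low rank approximations of the matrix, and approximate the Mercer expansion of the kernel \cite{RBD,SS}. Every application requires the choice of a smoothness or a shape parameter, so one would like to know how much these vectors depend on that choice.

Wenzel and Iske \cite{WI} proved a two-sided inequality between the Rayleigh quotients of Sobolev kernel matrices of different smoothness; see also \cite{WI2}. For two Mat\'ern kernels they plotted the overlaps $\langle v_i,v_j'\rangle^2$ of the ordered eigenvectors and found them concentrated near $i=j$. They called this \emph{spectral alignment}. They pointed out that their inequality does not force the eigenvectors to be close, and proposed to study the Gaussian kernel and its shape parameter in the same spirit.

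Most other results concern one kernel at a time. Eigenvalue asymptotics go back to Widom \cite{Wid} and are also available for measures on Lipschitz surfaces \cite{RT}. Eigenvectors that do not depend on the kernel are known in special situations: on spheres by symmetry, in the flat limit \cite{BU}, and when the dimension grows with the sample size \cite{EK}. One can also construct kernels that approximately share the eigenvectors of a given one \cite{GBBG}. We are not aware of an earlier characterization of the point sets on which alignment occurs.

Here we give such a characterization for point sets in a fixed $\R^d$ that are Ahlfors regular above a resolution $h$. This means that a ball of radius $R\in[h,1]$ around a data point contains a fraction $\asymp R^s$ of the data. The number $s$ need not be an integer, and no smoothness of the support is assumed. We prove the following.
\begin{itemize}
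\item Let $1\ll n\ll h^{-s}$. All Mat\'ern kernels align at indices of order $n$ if and only if $s$ is an integer and the data are asymptotically flat and uniform at scale $n^{-1/s}$ (Theorem~\ref{th:main}). The same holds for the Gaussian kernels with shape parameters of order $n^{2/s}$. Thus alignment is equivalent to a form of the manifold hypothesis with uniform sampling.
\item In the same range of indices, for asymptotically flat data of any density, the overlaps have an explicit limit law (Corollary~\ref{cor:law}). In general the diagonal opens into a fan of rays.
\item For quasi-uniform points, all Mat\'ern kernels align over the whole spectrum if and only if $s=1$ and the points are asymptotically equispaced (Theorem~\ref{th:whole}). In a Lipschitz domain of dimension at least two, no quasi-uniform design has this property, not even a lattice.
\end{itemize}
The limit law is a theorem of Szeg\H{o} type, and we prove it by the method of moments as in \cite{KMS,Bor}. The main work is the converse, which has to recover the geometry from the eigenvectors. We first invert a Mellin transform in the smoothness and find that the Gaussian kernel matrices asymptotically commute. We then use the order of the eigenvectors to show that each point is the center of mass of its neighborhoods. From there, an argument from the theory of symmetric measures \cite{MP} leads to flatness.

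Section~\ref{sec:background} fixes the setting. Section~\ref{sec:estimates} contains the basic estimates and the limit law, and Section~\ref{sec:characterization} proves the two characterizations. Section~\ref{sec:examples} treats random and fractal data, and Section~\ref{sec:conclusion} lists open questions.

\section{Background}
\label{sec:background}

\subsection{Kernels and their leading eigenspaces}

We write $|\cdot|$ for the Euclidean norm and $B_R(x)$ for closed balls. The Gaussian kernel with shape parameter $\gamma>0$ is $e^{-\gamma|x-z|^2}$. The Mat\'ern kernel of smoothness $\nu>0$ is $\Phi_\nu(x-z)$, where
\begin{align}
\label{eq:matern}
\Phi_\nu(x)=\int_0^\infty e^{-t|x|^2}e^{-1/(4t)}\,t^{-\nu-1}\dd t .
\end{align}
Its Fourier transform is a multiple of $(1+|\omega|^2)^{-\tau}$ with $\tau=\nu+d/2$. The values $\nu=\frac12,\frac32,\frac52$ give the basic, linear and quadratic Mat\'ern kernels.

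Let $X\subset\R^d$ consist of $N$ distinct points with weights $w_x>0$ that sum to one. The kernel matrix of $k$ is $A=(\sqrt{w_xw_z}\,k(x,z))_{x,z\in X}$, which is $k(X,X)/N$ for equal weights. We fix an orthonormal eigenbasis $v_1,\dots,v_N$, ordered by \emph{decreasing} eigenvalues. All results hold for any such choice.

Throughout we consider a sequence of weighted sets $X=X_\ell$ and of numbers $n=n_\ell\to\infty$. The index $\ell$ is usually omitted, and limits refer to $\ell\to\infty$ unless stated otherwise. For $a>0$, let $P_A(a)$ be the orthogonal projection onto the span of the $v_i$ with $i\le an$. Given a second kernel matrix $A'$ with eigenvectors $v_j'$, we record the overlaps in
\begin{align}
\label{eq:overlap}
H_{A,A'}(a,b):=\frac1n\sum_{i\le an}\ \sum_{j\le bn}\langle v_i,v_j'\rangle^2=\frac1n\operatorname{tr}\big(P_A(a)P_{A'}(b)\big).
\end{align}

\begin{definition}
The kernels of $A$ and $A'$ are \emph{aligned} if for every $a>0$
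\begin{align*}
\frac1{2n}\Vert P_A(a)-P_{A'}(a)\Vert_F^2=\frac1n\sum_{i\le an<j}\langle v_i,v_j'\rangle^2\longrightarrow0 .
\end{align*}
A family of kernels is aligned if any two of its members are.
\end{definition}

In other words, the heatmap of the overlaps concentrates on the diagonal when it is drawn in the coordinates $(i/n,j/n)$.

\subsection{Point sets and their local limits}

Fix $d\in\N$, $s\in(0,d]$ and $C_0\ge1$, and put $\mu=\sum_x w_x\delta_x$. We always assume that, for some $h=h_\ell>0$,
\begin{align}
\label{eq:regular}
C_0^{-1}R^s\le\mu(B_R(x))\le C_0R^s\qquad\text{for all }x\in X,\ h\le R\le1,
\end{align}
and that we are in one of two regimes:
\begin{itemize}
\item[(L)] \emph{Leading eigenvectors:} $nh^s\to0$.
\item[(W)] \emph{Whole spectrum:} the weights are equal, $n=N$, $h=N^{-1/s}$, and distinct points have distance at least $h/C_0$.
\end{itemize}
Quasi-uniform points with equal weights in a bounded Lipschitz domain or on a compact smooth submanifold satisfy (L) for $n=o(N)$ and (W) for $n=N$.

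The length scale that belongs to the index $n$ is $r:=n^{-1/s}$, and we may assume $h\le r$. The rescaled measure $\eta:=n\sum_xw_x\delta_{x/r}$ has mass $n$ and satisfies
\begin{align}
\label{eq:rescaled}
\begin{aligned}
\eta(B_R(x))&\le2^sC_0R^s&&\text{for }x\in\R^d,\ R\ge h/r,\\
\eta(B_R(x))&\ge C_0^{-1}R^s&&\text{for }x\in\supp\eta,\ h/r\le R\le1/r.
\end{aligned}
\end{align}
Let $\M$ be the set of Radon measures on $\R^d$ that satisfy the first bound for all $x$ and all $R\ge1$. It is compact and metrizable in the vague topology. For $\zeta\in\M$ we write $\zeta^x:=\zeta(x+\cdot)$ and
\begin{align}
\label{eq:F}
F_t(x)=F_t^\zeta(x):=\int e^{-t|x-z|^2}\dd\zeta(z)\le C(1+t^{-s/2}).
\end{align}
By the growth bound, integrals of continuous functions with Gaussian decay are continuous on $\M$. This includes multiple integrals.

We describe the data by the view from a typical point, in the manner of \cite{BeS}. Let $\PP_\ell$ be the law of $\eta^x$ when $x$ is drawn from $\eta/n$. A \emph{local limit} is a weak limit $\PP$ of a subsequence of $(\PP_\ell)$. Every subsequence has a local limit. We denote the expectations by $\E_\ell$ and $\E$.

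\begin{definition}
A measure is \emph{flat} if $s\in\N$ and it equals $\theta\Hs|_V$, where $V$ is an $s$-dimensional linear subspace, $\Hs$ is the Hausdorff measure and $\theta>0$. The data are
\begin{itemize}
\item \emph{asymptotically flat} if every local limit is concentrated on flat measures;
\item \emph{asymptotically flat and uniform} if in addition $\theta$ is almost surely constant under each local limit;
\item \emph{asymptotically equispaced} if every local limit is concentrated on counting measures of sets $\Z e$, $e\in\R^d\setminus\{0\}$, with $|e|$ almost surely constant.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:local}
Let $\PP$ be a local limit.
\begin{itemize}
\item[(a)] Almost surely $0\in\supp\zeta$ and $\zeta(B_R(0))\ge C_0^{-1}R^s$ for $R\ge1$. In regime (L), almost surely $\zeta(B_R(x))\le2^sC_0R^s$ for all $x$ and all $R>0$. In regime (W), almost surely $\zeta$ is the counting measure of a separated set.
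\item[(b)] If $\Psi\ge0$ is continuous on $\M$ and $\E\Psi=0$, then almost surely $\Psi(\zeta^x)=0$ for all $x\in\supp\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
Every $\zeta\in\supp\PP$ is a vague limit of measures $\eta^x$ with $x\in\supp\eta$. Hence (a) follows from Eq.~\eqref{eq:rescaled} and the definition of the regimes. For (b), the function $\tilde\Psi(\zeta):=\int e^{-|x|^2}\Psi(\zeta^x)\dd\zeta(x)$ is continuous, and
\begin{align*}
\E_\ell\tilde\Psi=\frac1n\iint e^{-|z-x|^2}\Psi(\eta^z)\dd\eta(z)\dd\eta(x)\le C\,\E_\ell\Psi .
\end{align*}
Thus $\E\tilde\Psi=0$, and the claim follows because $x\mapsto\Psi(\zeta^x)$ is continuous.
\end{proof}

\section{Estimates on rescaled kernel matrices}
\label{sec:estimates}

On the $N$-dimensional space $L^2(\eta)$ we define
\begin{align}
\label{eq:operators}
(G_tf)(x):=\int e^{-t|x-z|^2}f(z)\dd\eta(z),\qquad T_\nu:=\int_0^\infty G_t\,e^{-r^2/(4t)}\,t^{-\nu-1}\dd t .
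\end{align}
In the basis of normalized indicator functions, $G_t$ is a positive multiple of the Gaussian kernel matrix with $\gamma=tn^{2/s}$. By Eq.~\eqref{eq:matern}, $T_\nu$ is a positive multiple of the kernel matrix of $\Phi_\nu$. We can therefore work with these operators. We abbreviate $P_\nu(a):=P_{T_\nu}(a)$, and write $\lambda_T(u)$ for eigenvalue number $\lfloor un\rfloor$ of $T$, or zero if there is none.

Let $\trn:=\frac1n\operatorname{tr}$. Besides the operator norm $\Vert B\Vert$ we use $\Vert B\Vert_1:=\trn|B|$ and $\Vert B\Vert_2^2:=\trn(B^*B)$, so that $\Vert B\Vert_2^2\le\Vert B\Vert\,\Vert B\Vert_1$. The Schur test and Eq.~\eqref{eq:F} give
\begin{align}
\label{eq:basic}
\trn G_t=1,\qquad\Vert G_t\Vert\le C(1+t^{-s/2}).
\end{align}
By Eq.~\eqref{eq:rescaled}, the norms $\Vert G_t\Vert_2$ and $\Vert\partial_tG_t\Vert_2$ are bounded locally uniformly in $t>0$.

Constants $c,C>0$ never depend on $\ell$. They may depend on $d,s,C_0$, on the smoothness values and on the degree $M$ below. Statements ``for large $\ell$'' are made after all other parameters have been fixed.

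\subsection{Low rank approximation and eigenvalue bounds}

The first lemma is the piecewise polynomial approximation of \cite{BiS}, applied to all $G_t$ at once. It uses the feature map
\begin{align}
\label{eq:feature}
\varphi_t(x):=(4t/\pi)^{d/4}e^{-2t|x-\cdot|^2}\in L^2(\R^d),\qquad\langle\varphi_t(x),\varphi_t(z)\rangle=e^{-t|x-z|^2}.
\end{align}

\begin{lemma}
\label{lem:lowrank}
Let $M\in\N$ and $\rho>0$. For large $\ell$ there is an orthogonal projection $\Pi$ with
\begin{align*}
\trn\Pi\le C\rho^{-s},\qquad\trn(\Pi^\perp G_t)\le C\min\big(1,(t\rho^2)^M\big)\quad\text{for all }t>0 .
\end{align*}
\end{lemma}

\begin{proof}
In regime (W) with $\rho<1$ we take the identity. Otherwise $h/r\le\rho\le1/r$ for large $\ell$. By Eq.~\eqref{eq:rescaled}, a maximal $3\rho$-separated subset of $\supp\eta$ has at most $C_0n\rho^{-s}$ points. Assigning each point to a nearest one splits $\supp\eta$ into cells of diameter at most $6\rho$. Let $\Pi$ project onto the functions that are polynomials of degree less than $M$ on each cell.

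Then $\operatorname{tr}(\Pi^\perp G_t)$ is the squared distance in $L^2(\eta;L^2(\R^d))$ from $\varphi_t$ to the vector valued piecewise polynomials. The derivatives of $\varphi_t$ of order $M$ have norm at most $Ct^{M/2}$. Taylor's theorem and $\trn G_t=1$ give the claim.
\end{proof}

Put $\psi(y):=y/(1+y)$. Let $T_\nu^L$ be the part of the integral in Eq.~\eqref{eq:operators} over $[1/L,L]$.

\begin{lemma}
\label{lem:weyl}
\begin{itemize}
\item[(a)] For $u,t>0$ and large $\ell$,
\begin{align*}
\trn(P_\nu(u)^\perp T_\nu)\le Cu^{-2\nu/s},\quad\lambda_{T_\nu}(u)\le Cu^{-1-2\nu/s},\quad\trn(P_{G_t}(u)^\perp G_t)\le Ct^2u^{-4/s}.
\end{align*}
\item[(b)] There are $c_1,c_2>0$ such that for $t\le1$, $u\le c_1$ and large $\ell$,
\begin{align*}
\lambda_{G_t}(c_1t^{s/2})\ge c_1t^{-s/2},\qquad\lambda_{T_\nu}(u)\ge c_2u^{-1-2\nu/s}.
\end{align*}
\item[(c)] We have $\trn\psi(T_\nu)\le C$ for large $\ell$, and $\lim_{L\to\infty}\limsup_\ell\Vert\psi(T_\nu)-\psi(T_\nu^L)\Vert_1=0$.
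\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:lowrank} with $M>\max(\nu,2)$ and $C\rho^{-s}=u$. Integration in $t$ gives $\trn(\Pi^\perp T_\nu)\le C\rho^{2\nu}$. Among the projections $\Pi$ of rank at most $un$, the quantity $\trn(\Pi^\perp T)$ is smallest for $P_T(u)$. This proves the first and the third bound. The second follows from the first, used with $u/2$.

(b) Eq.~\eqref{eq:rescaled} gives $\trn G_t^2\ge2y$ with $y=ct^{-s/2}$. On the other hand, $\trn G_t^2\le y+\Vert G_t\Vert^2\trn\mathbf 1_{G_t>y}$. By Eq.~\eqref{eq:basic} we get $\trn\mathbf 1_{G_t>y}\ge c't^{s/2}$, which is the first bound. Comparing Fourier transforms shows $G_{t'}\ge2^{-d/2}G_t$ for $t\le t'\le2t$. Hence $T_\nu\ge ct^{-\nu}G_t$ for large $\ell$, and the second bound follows.

(c) For positive semidefinite $B$ and $E$ we claim that
\begin{align}
\label{eq:perturb}
\Vert\psi(B+E)-\psi(B)\Vert_1\le\trn\Pi+\trn(\Pi^\perp E).
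\end{align}
Indeed, $\psi(B+E)-\psi(B)=(1+B)^{-1}E(1+B+E)^{-1}$ has operator norm at most one, and its rank and trace norm are at most those of $E$. Adding $E^{1/2}\Pi E^{1/2}$ and $E^{1/2}\Pi^\perp E^{1/2}$ one after the other gives Eq.~\eqref{eq:perturb}.

The choice $B=0$, $E=T_\nu$, $\rho=1$ proves the first assertion. For $B=T_\nu^L$ and $E=T_\nu-T_\nu^L$, the right hand side is at most $C(\rho^{-s}+\rho^{2M}L^{\nu-M}+L^{-\nu})$. Let $L\to\infty$ and then $\rho\to\infty$.
\end{proof}

\subsection{A limit law for the overlaps}

We call $\zeta$ \emph{homogeneous} if $s\in\N$ and there is an $s$-dimensional subspace $V$ with the following property.
\begin{itemize}
\item In regime (L), $\zeta=\theta\Hs|_V$ is flat. We put $\Gamma^*:=\{0\}$.
\item In regime (W), $\zeta$ is the counting measure of a lattice $\Gamma$ that spans $V$ and has $\theta$ points per unit volume. We put $\Gamma^*:=\{\kappa\in V:\kappa^\top z\in2\pi\Z\text{ for all }z\in\Gamma\}$.
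\end{itemize}
Let $\Sigma_\zeta\subseteq V$ be the Voronoi cell of the origin with respect to $\Gamma^*$, with the measure $(2\pi)^{-s}\theta^{-1}\dd\xi$. If $\PP$ is concentrated on homogeneous measures, we integrate these measures against $\PP$. This gives a measure $\vol$ on $\Sigma:=\{(\zeta,\xi):\xi\in\Sigma_\zeta\}$, of total mass $\infty$ in regime (L) and $1$ in regime (W).

The \emph{symbol} of $G_t$ is $\sigma_{G_t}(\zeta,\xi):=\int e^{-t|z|^2}e^{-i\xi^\top z}\dd\zeta(z)$, and that of $T_\nu$ is $\sigma_{T_\nu}:=\int_0^\infty\sigma_{G_t}t^{-\nu-1}\dd t$. By Poisson summation,
\begin{align}
\label{eq:symbols}
\sigma_{G_t}=\theta\Big(\frac\pi t\Big)^{s/2}\sum_{\kappa\in\Gamma^*}e^{-|\xi+\kappa|^2/(4t)},\qquad\sigma_{T_\nu}=c_{\nu,s}\,\theta\sum_{\kappa\in\Gamma^*}|\xi+\kappa|^{-2\nu-s}.
\end{align}
As functions of $\xi$, these are positive, real analytic and nonconstant on each component of $V\setminus\Gamma^*$. So their level sets are null sets. Moreover $\theta$ lies between two positive constants, by Lemma~\ref{lem:local}(a) and the definition of $\M$. Hence for $0<a<\vol\Sigma$ we can choose $y_T(a)>0$ such that
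\begin{align*}
\Sigma_T(a):=\{\sigma_T>y_T(a)\}\quad\text{has volume }a .
\end{align*}

\begin{theorem}
\label{th:law}
Assume that $\PP_\ell\to\PP$ and that $\PP$ is concentrated on homogeneous measures. Let each of $T,T'$ be one of the operators $G_t$, $T_\nu$. Then for $0<a,b<\vol\Sigma$,
\begin{align*}
H_{T,T'}(a,b)\longrightarrow\vol\big(\Sigma_T(a)\cap\Sigma_{T'}(b)\big).
\end{align*}
In particular, $T$ and $T'$ are aligned if and only if $\Sigma_T(a)=\Sigma_{T'}(a)$ up to null sets for all such $a$.
\end{theorem}

\begin{proof}
We have $\trn(G_{t_1}\cdots G_{t_m})=\E_\ell\Psi$ for the continuous function
\begin{align*}
\Psi(\zeta)=\int e^{-t_1|z_1|^2}e^{-t_2|z_1-z_2|^2}\cdots e^{-t_m|z_{m-1}|^2}\dd\zeta(z_1)\cdots\dd\zeta(z_{m-1}),
\end{align*}
where $\Psi=1$ if $m=1$. For homogeneous $\zeta$ this is a convolution on $V$ or $\Gamma$, evaluated at zero. Fourier inversion gives
\begin{align*}
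\trn(G_{t_1}\cdots G_{t_m})\longrightarrow\int_\Sigma\sigma_{G_{t_1}}\cdots\sigma_{G_{t_m}}\dd\!\vol .
\end{align*}
Put $G_t^L:=G_t$, and let $\sigma_T^L$ be the symbol truncated in the same way as $T^L$. By dominated convergence, the mixed moments of $T^L$ and $(T')^L$ of positive degree converge to those of $\sigma_T^L$ and $\sigma_{T'}^L$.

For fixed $L$, these operators are bounded in $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_1$, and the symbols are bounded and integrable. We can therefore approximate the factor $1/(1+y)$ in $\psi$ uniformly by polynomials. This proves
\begin{align}
\label{eq:moments}
\trn\big(\psi(T)^i\psi(T')^j\big)\longrightarrow\int_\Sigma\psi(\sigma_T)^i\psi(\sigma_{T'})^j\dd\!\vol\qquad(i+j\ge1)
\end{align}
for the truncated operators and symbols. We remove the truncation by Lemma~\ref{lem:weyl}(c) on the left and by monotone convergence on the right. The limits are finite, again by Lemma~\ref{lem:weyl}(c).

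Let $\pi_\ell$ be the measure on $[0,1]^2$ that puts mass $\frac1n\langle v_i,v_j'\rangle^2$ at the corresponding pair $(y,y')$ of eigenvalues of $\psi(T)$ and $\psi(T')$. Let $\pi$ be the image of $\vol$ under $(\psi(\sigma_T),\psi(\sigma_{T'}))$. By Eq.~\eqref{eq:moments}, the finite measures $(y+y')\pi_\ell$ converge weakly to $(y+y')\pi$. Since level sets are null sets, the spectral projections $E:=\mathbf 1_{T>y_T(a)}$ and $E':=\mathbf 1_{T'>y_{T'}(b)}$ satisfy
\begin{align*}
\trn E\to a,\qquad\trn E'\to b,\qquad\trn(EE')\to\vol\big(\Sigma_T(a)\cap\Sigma_{T'}(b)\big).
\end{align*}
The projections $E$ and $P_T(a)$ are nested, so $\Vert E-P_T(a)\Vert_1\to0$. The same holds for $E'$, which proves the limit. The last assertion follows from $\frac12\Vert P_T(a)-P_{T'}(a)\Vert_2^2=a-H_{T,T'}(a,a)+o(1)$. In regime (W) both projections are the identity for $a\ge1$.
\end{proof}

\begin{cor}[Limit law]
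\label{cor:law}
In regime (L), let the data be asymptotically flat with $\PP_\ell\to\PP$. Then for all $\nu,\nu',a,b>0$,
\begin{align*}
H_{T_\nu,T_{\nu'}}(a,b)\longrightarrow\E\min(a\,p_\nu,\,b\,p_{\nu'}),\qquad p_\nu:=\frac{\theta^{-2\nu/(2\nu+s)}}{\E\,\theta^{-2\nu/(2\nu+s)}}.
\end{align*}
Two Mat\'ern kernels with $\nu\ne\nu'$ are aligned if and only if $\theta$ is almost surely constant.
\end{cor}

\begin{proof}
By Eq.~\eqref{eq:symbols}, the fiber of $\Sigma_{T_\nu}(a)$ over $\zeta$ is a ball around the origin. Its measure in $\Sigma_\zeta$ is proportional to $\theta^{s/(2\nu+s)-1}$ and has mean $a$, so it equals $ap_\nu$. Two such balls intersect in the smaller one. Finally, $p_\nu=p_{\nu'}$ holds almost surely exactly when $\theta$ is constant.
\end{proof}

\section{Characterization of spectral alignment}
\label{sec:characterization}

We now drop all geometric assumptions apart from those of Section~\ref{sec:background}. Instead we assume one of the following.
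\begin{itemize}
\item[(M)] The $T_\nu$, $\nu\in I$, are aligned for some set $I$ with an accumulation point in $(1,\infty)$.
\item[(G)] The $G_t$, $t>0$, are aligned.
\end{itemize}
Both properties pass to subsequences. Up to Proposition~\ref{prop:homogeneous} we therefore assume $\PP_\ell\to\PP$. We treat the two regimes together.

\subsection{Asymptotic commutation}

\begin{lemma}
\label{lem:commutant}
Let $B=B_\ell$ be symmetric with $\sup_\ell\Vert B\Vert<\infty$.
\begin{itemize}
\item[(a)] Let $T$ be $G_t$ or $T_\nu$. If $\Vert[B,P_T(a)]\Vert_2\to0$ for all $a>0$, then $\Vert[B,TP_T(\varepsilon)^\perp]\Vert_1\to0$ for all $\varepsilon>0$.
\item[(b)] Let $I$ have an accumulation point in $(0,\infty)$. If $\Vert[B,P_\nu(a)]\Vert_2\to0$ for all $\nu\in I$ and $a>0$, then $\Vert[B,G_t]\Vert_2\to0$ for all $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The commutator $[B,P_T(a)]$ has rank at most $2an$, so it also tends to zero in $\Vert\cdot\Vert_1$. Split the indices between $\varepsilon n$ and $Ln$ into $J$ consecutive blocks of equal length, up to rounding. Replace the eigenvalues of $TP_T(\varepsilon)^\perp$ in each block by the smallest one, and all later ones by zero. The result is a combination of $J+1$ projections $P_T(a)$, with fixed values of $a$ and bounded coefficients. Since the eigenvalues are monotone, the error in $\Vert\cdot\Vert_1$ is at most
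\begin{align*}
(L/J+1/n)\,\lambda_T(\varepsilon)+\trn(P_T(L)^\perp T).
\end{align*}
By Lemma~\ref{lem:weyl}(a), this is arbitrarily small if first $L$ and then $J$ and $\ell$ are large.

(b) We may assume that $I$ is bounded, and we fix an integer $M>\sup I$. Fix $\rho>0$, take $\Pi$ from Lemma~\ref{lem:lowrank}, and let $Q$ project onto the orthogonal complement of $\operatorname{ran}\Pi+\operatorname{ran}B\Pi$. Then $\trn Q^\perp\le C\rho^{-s}$ and $\Pi Q=\Pi BQ=0$. Therefore
\begin{align}
\label{eq:Zt}
Z_t:=Q[B,G_t]Q=Q[B,\Pi^\perp G_t\Pi^\perp]Q,\qquad\Vert Z_t\Vert_1\le C_\rho\min(1,t^M).
\end{align}

We claim that, for $\nu\in I$,
\begin{align}
\label{eq:mellin}
Z:=Q[B,T_\nu]Q=\int_0^\infty Z_t\,e^{-r^2/(4t)}t^{-\nu-1}\dd t\qquad\text{satisfies}\quad\Vert Z\Vert_1\to0 .
\end{align}
Let $E$ project onto the range of $Q[B,T_\nu P_\nu(\varepsilon)]Q$, so that $\trn E\le2\varepsilon$. Part (a) gives $\Vert E^\perp Z\Vert_1\to0$. By Eqs.~\eqref{eq:basic} and \eqref{eq:Zt},
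\begin{align*}
\Vert EZ\Vert_1\le C_\rho\int_0^\infty\min\big(\varepsilon(1+t^{-s/2}),\,1,\,t^M\big)\,t^{-\nu-1}\dd t .
\end{align*}
This bound does not depend on $\ell$ and tends to zero with $\varepsilon$. The claim follows.

Now fix $t_0>0$ and put $f_\ell(t):=\trn(Z_{t_0}^*Z_t)$. These functions are bounded by a fixed multiple of $\min(1,t^M)$. They are locally uniformly Lipschitz, because $\Vert Z_{t_0}\Vert_2$ and $\Vert\partial_tG_t\Vert_2$ are bounded. Let $f$ be the locally uniform limit of a subsequence. The Mellin transform $\int_0^\infty f(t)t^{-z-1}\dd t$ is holomorphic for $0<\operatorname{Re}z<M$, and it vanishes on $I$ by Eq.~\eqref{eq:mellin}. Hence it vanishes identically, and $f=0$.

By the Arzel\`a--Ascoli theorem we conclude $\Vert Z_{t_0}\Vert_2^2=f_\ell(t_0)\to0$. The difference $[B,G_{t_0}]-Z_{t_0}$ has rank at most $Cn\rho^{-s}$, and its norm is bounded independently of $\rho$. Letting $\rho\to\infty$ finishes the proof.
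\end{proof}

\begin{prop}
\label{prop:commute}
Assume (M) or (G). Then $\Vert[G_t,G_{t'}]\Vert_2\to0$ for all $t,t'>0$. Moreover, $\PP$-almost every $\zeta$ satisfies
\begin{align}
\label{eq:reflection}
F_p(x+\vartheta(z-x))=F_p(z+\vartheta(x-z))\qquad\text{for all }x,z\in\supp\zeta,\ p>0,\ \vartheta\in[0,1].
\end{align}
\end{prop}

\begin{proof}
The projections of a single operator commute with each other. Under (M), Lemma~\ref{lem:commutant}(b) therefore applies to $B=P_\nu(a)$ for $\nu\in I$ and gives $\Vert[P_\nu(a),G_t]\Vert_2\to0$. So it applies a second time to $B=G_t$, which gives the first assertion.

Under (G), we have $\Vert[G_t,P_{G_{t'}}(a)]\Vert_2\to0$, because $G_t$ commutes with $P_{G_t}(a)$. The first assertion now follows from Lemma~\ref{lem:commutant}(a) and $\Vert G_{t'}P_{G_{t'}}(\varepsilon)\Vert_1\le\varepsilon\Vert G_{t'}\Vert$.

For $0<\vartheta<1$, completing the square shows that $[G_{(1-\vartheta)p},G_{\vartheta p}]$ has the integral kernel
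\begin{align*}
e^{-\vartheta(1-\vartheta)p|x-z|^2}\big(F_p^\eta(x+\vartheta(z-x))-F_p^\eta(z+\vartheta(x-z))\big).
\end{align*}
The square of its norm $\Vert\cdot\Vert_2$ is thus $\E_\ell\Psi$, where
\begin{align*}
\Psi(\zeta)=\int e^{-2\vartheta(1-\vartheta)p|z|^2}\big(F_p(\vartheta z)-F_p((1-\vartheta)z)\big)^2\dd\zeta(z).
\end{align*}
Lemma~\ref{lem:local}(b) gives Eq.~\eqref{eq:reflection} for rational $p$ and $\vartheta$, and continuity gives it in general.
\end{proof}

The case $\vartheta=0$ says that each $F_p$ is constant on the support. Thus $\zeta$ is uniformly distributed in the sense of \cite{KP}. However, commutation does not imply flatness: all radial kernels commute on a helix. To exclude such examples we have to use the order of the eigenvectors.

\subsection{Centers of mass}

\begin{prop}
\label{prop:center}
Assume (M) or (G). Then $\PP$-almost every $\zeta$ satisfies $\nabla F_p=0$ on $\supp\zeta$ for all $p>0$.
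\end{prop}

\begin{proof}
It suffices to treat one fixed $p$, on which the constants may now depend. We use the graph Laplacian $D:=F_p^\eta-G_p$, where $F_p^\eta$ acts by multiplication. It satisfies
\begin{align*}
\langle Df,f\rangle=\frac12\iint e^{-p|x-z|^2}(f(x)-f(z))^2\dd\eta(z)\dd\eta(x),\qquad0\le D\le C .
\end{align*}
Fix $\delta\in(0,1)$ and a Lipschitz function $\chi$ with values in $[0,1]$ that is zero on $[0,\delta]$ and one on $[2\delta,\infty)$. The range of $\chi(D)$ consists of oscillating vectors. The main point is to show that these are asymptotically orthogonal to the first eigenvectors.

\medskip\noindent\emph{Step 1: Reduction.}
We have $(Df)(x)=\int f\dd m_x$ for the signed measure $m_x=F_p^\eta(x)\delta_x-e^{-p|x-\cdot|^2}\eta$. It has total mass zero and first moment $-\nabla F_p^\eta(x)/(2p)$. Expanding the exponential gives
\begin{align*}
\trn(D^2G_t)&=\frac1n\iiint e^{-t|z-z'|^2}\dd m_x(z)\dd m_x(z')\dd\eta(x)=\frac t{2p^2}\,\E_\ell|\nabla F_p(0)|^2+O(t^2),\\
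\trn(DG_t)&=\frac1n\iint e^{-p|x-z|^2}\big(1-e^{-t|x-z|^2}\big)\dd\eta(z)\dd\eta(x)\le Ct .
\end{align*}
Put $\phi(t):=\liminf_\ell\trn(\chi(D)^2G_t)$. Since $D^2\le2\delta D+C\chi(D)^2$, we get
\begin{align*}
\E|\nabla F_p(0)|^2\le C\big(t+\delta+\phi(t)/t\big),
\end{align*}
with $C$ independent of $t$ and $\delta$. By Lemma~\ref{lem:local}(b), it remains to prove that, for every $\delta$,
\begin{align}
\label{eq:goal}
\liminf_{t\to0}\phi(t)/t=0 .
\end{align}

\medskip\noindent\emph{Step 2: Oscillating vectors have small Rayleigh quotients.}
We show that
\begin{align}
\label{eq:oscillating}
\langle G_tv,v\rangle\le C\delta^{-1}t^{1-s/2}\Vert v\Vert^2\qquad\text{for }v\in\operatorname{ran}\chi(D),\ t\le1 .
\end{align}
By Eq.~\eqref{eq:feature}, $G_t=JJ^*$ with $(Jg)(x):=\langle g,\varphi_t(x)\rangle$ for $g\in L^2(\R^d)$. The mean value theorem in the radial variable gives
\begin{align*}
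\big|e^{-2t|x-y|^2}-e^{-2t|z-y|^2}\big|\le C\sqrt t\,|x-z|\big(e^{-t|x-y|^2}+e^{-t|z-y|^2}\big).
\end{align*}
With $g_t(x):=\int g(y)^2e^{-t|x-y|^2}\dd y$, the Cauchy--Schwarz inequality yields
\begin{align*}
|Jg(x)-Jg(z)|^2\le Ct|x-z|^2(g_t(x)+g_t(z)).
\end{align*}
By Eq.~\eqref{eq:F}, $\int g_t\dd\eta\le Ct^{-s/2}\Vert g\Vert^2$. Hence $\Vert D^{1/2}G_tD^{1/2}\Vert=\Vert D^{1/2}J\Vert^2\le Ct^{1-s/2}$. Every $v\in\operatorname{ran}\chi(D)$ is of the form $D^{1/2}v'$ with $\Vert v'\Vert^2\le\delta^{-1}\Vert v\Vert^2$. This proves Eq.~\eqref{eq:oscillating}.

\medskip\noindent\emph{Step 3: Commutation with $D$.}
By Eq.~\eqref{eq:reflection} with $\vartheta=0$,
\begin{align*}
\Vert[F_p^\eta,G_t]\Vert_2^2=\E_\ell\int(F_p(0)-F_p(z))^2e^{-2t|z|^2}\dd\zeta(z)\longrightarrow0 .
\end{align*}
Together with Proposition~\ref{prop:commute}, this gives $\Vert[D,G_t]\Vert_2\to0$ for all $t$. By dominated convergence, $\Vert[D,T_\nu^L]\Vert_2\to0$.

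For symmetric $S$ and Lipschitz $f$, an eigenbasis of $S$ shows that $\Vert[B,f(S)]\Vert_2\le\operatorname{Lip}(f)\Vert[B,S]\Vert_2$. With Lemma~\ref{lem:weyl}(c) we first obtain $\Vert[D,\psi(T_\nu)]\Vert_2\to0$, and then
\begin{align}
\label{eq:chiW}
\Vert[\chi(D),W]\Vert_2\longrightarrow0
\end{align}
whenever $W$ is a Lipschitz function of $G_t$ or a compactly supported Lipschitz function of $T_\nu$.

\medskip\noindent\emph{Step 4: Proof of Eq.~\eqref{eq:goal} under (M).}
Pick $1<\nu<\nu'$ in $I$. For large $y$, define $u$ by $c_2u^{-1-2\nu/s}=5y$. Let $f$ be Lipschitz with values in $[0,1]$, equal to one on $[y,2y]$ and supported in $[y/2,4y]$. Put $W:=f(T_\nu)$ and $Y:=\chi(D)W$. By Lemma~\ref{lem:weyl}(b), $P_\nu(u)W=0$ for large $\ell$. So Eq.~\eqref{eq:chiW} and the alignment give
\begin{align}
\label{eq:window}
\Vert\mathbf 1_{T_\nu<y/2}\,Y\Vert_2\to0,\qquad\Vert P_{\nu'}(u)Y\Vert_2\to0 .
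\end{align}

For $0<\varepsilon<u$, let $Q$ project onto the null space of $P_{\nu'}(\varepsilon)Y$, and put $U:=YQ$. Then $\trn Q^\perp\le\varepsilon$ and $P_{\nu'}(\varepsilon)U=0$. By Eq.~\eqref{eq:window} and Lemma~\ref{lem:weyl}(a),
\begin{align*}
\trn(U^*T_\nu U)&\ge\tfrac y2\Vert U\Vert_2^2-o(1),\\
\trn(U^*T_{\nu'}U)&\le\lambda_{T_{\nu'}}(u)\Vert U\Vert_2^2+\lambda_{T_{\nu'}}(\varepsilon)\Vert P_{\nu'}(u)U\Vert_2^2\le Cu^{-1-2\nu'/s}\Vert U\Vert_2^2+o(1).
\end{align*}
On the other hand, Eq.~\eqref{eq:operators} shows that, for $0<t_0\le1$,
\begin{align*}
T_\nu\le t_0^{\nu'-\nu}\,T_{\nu'}+\int_{t_0}^\infty G_t\,t^{-\nu-1}\dd t .
\end{align*}
The range of $U$ lies in that of $\chi(D)$. There, by Eqs.~\eqref{eq:oscillating} and \eqref{eq:basic}, the Rayleigh quotient of the last integral is at most $C\delta^{-1}t_0^{1-s/2-\nu}$. With $t_0=\beta u^{2/s}$ we arrive at
\begin{align*}
\tfrac y2\Vert U\Vert_2^2\le C\big(\beta^{\nu'-\nu}+\delta^{-1}\beta^{1-s/2-\nu}u^{2/s}\big)\,y\,\Vert U\Vert_2^2+o(1),
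\end{align*}
where $C$ does not depend on $\beta$, $y$ or $\varepsilon$. Choose first $\beta$ small and then $y_0$ large, so that the factor in front of $y\Vert U\Vert_2^2$ is at most $1/4$ for all $y\ge y_0$. For these $y$ we get $\Vert U\Vert_2\to0$. Since $\Vert Y\Vert_2^2\le\Vert U\Vert_2^2+\varepsilon$ and $\varepsilon$ is arbitrary, $\Vert Y\Vert_2\to0$.

We use this for $y=2^jy_0$ with $0\le j<m$. By Lemma~\ref{lem:weyl}(a), $\limsup_\ell\trn\mathbf 1_{T_\nu\ge2^my_0}$ tends to zero as $m\to\infty$. Hence $\Vert\chi(D)\mathbf 1_{T_\nu\ge y_0}\Vert_2\to0$. By Lemma~\ref{lem:weyl}(b) there is $u_0>0$ such that $P:=P_\nu(u_0)$ satisfies $\Vert\chi(D)P\Vert_2\to0$. This implies, for each $t$,
\begin{align}
\label{eq:tail}
\trn(\chi(D)^2G_t)=\Vert\chi(D)G_t^{1/2}\Vert_2^2\le\trn(P^\perp G_t)+o(1).
\end{align}
By Fatou's lemma and Lemma~\ref{lem:weyl}(a),
\begin{align*}
\int_0^1\phi(t)\,t^{-\nu-1}\dd t\le\liminf_\ell\trn(P^\perp T_\nu)<\infty .
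\end{align*}
Since $\nu>1$, this gives Eq.~\eqref{eq:goal}.

\medskip\noindent\emph{Step 5: Proof of Eq.~\eqref{eq:goal} under (G).}
Choose $t_0\le1$ so small that the factor $C\delta^{-1}t_0^{1-s/2}$ from Eq.~\eqref{eq:oscillating} is at most $y/4$, where $y:=c_1t_0^{-s/2}$. Let $f$ be Lipschitz, zero below $y/2$ and one above $y$. Put $Y:=\chi(D)f(G_{t_0})$. Eqs.~\eqref{eq:chiW} and \eqref{eq:oscillating} give
\begin{align*}
\tfrac y2\Vert Y\Vert_2^2-o(1)\le\trn(Y^*G_{t_0}Y)\le\tfrac y4\Vert Y\Vert_2^2 ,
\end{align*}
so $\Vert Y\Vert_2\to0$. With $u_0:=c_1t_0^{s/2}$, Lemma~\ref{lem:weyl}(b) yields $\Vert\chi(D)P_{G_{t_0}}(u_0)\Vert_2\to0$. By (G), the same holds for $P=P_{G_t}(u_0)$ with any $t$ and this fixed $u_0$. Now Eq.~\eqref{eq:tail} and Lemma~\ref{lem:weyl}(a) give $\phi(t)\le Cu_0^{-4/s}t^2$.
\end{proof}

The first half of the next proof adapts the Gaussian moment argument for symmetric measures, which goes back to Mattila and Preiss \cite{MP}.

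\begin{prop}
\label{prop:homogeneous}
Assume (M) or (G). Then $s\in\N$, and $\PP$-almost every $\zeta$ is homogeneous.
\end{prop}

\begin{proof}
Fix $\zeta$ with the properties from Lemma~\ref{lem:local}(a) and Propositions~\ref{prop:commute} and \ref{prop:center}. Let $V$ be the linear span of its support.

For $t\le1$ we have $F_t(0)\asymp t^{-s/2}$, and the third derivatives of $F_t$ are bounded by $Ct^{(3-s)/2}$. For fixed $z\in\supp\zeta$, both $\nabla F_t(0)$ and $\nabla F_t(z)$ vanish. Taylor's theorem therefore gives $\nabla^2F_t(0)z=O(t^{3/2}F_t(0))$ as $t\to0$. The support contains a basis of $V$, so the Laplacian along $V$ satisfies $\Delta_VF_t(0)=O(t^{3/2}F_t(0))$. On the other hand,
\begin{align*}
\Delta_VF_t(0)=\int\big(4t^2|z|^2-2t\dim V\big)e^{-t|z|^2}\dd\zeta(z)=-4t^2\partial_tF_t(0)-2t\dim V\cdot F_t(0).
\end{align*}
Thus $t\,\partial_t\log F_t(0)=-\frac12\dim V+O(\sqrt t)$. Integration gives $F_t(0)\asymp t^{-\dim V/2}$, and hence $s=\dim V$.

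Let $K\subseteq V$ be the closed cone generated by all limits $e=\lim z_j/|z_j|$ with $z_j\in\supp\zeta$ and $|z_j|\to\infty$. We claim that $\Hs(K)>0$. Let $K_\varepsilon$ be the $\varepsilon$-neighborhood of $K\cap B_1(0)$ in $V$. For large $R$, the set $\supp\zeta\cap B_R(0)$ lies in $RK_\varepsilon$. Since unit balls have bounded measure,
\begin{align*}
C_0^{-1}R^s\le\zeta(B_R(0))\le CR^s\Hs(K_{2\varepsilon}).
\end{align*}
The claim follows as $\varepsilon\to0$.

Take $e$ and $z_j$ as above, $\rho>0$ and $x\in\supp\zeta$. Eq.~\eqref{eq:reflection} with $z=z_j$ and $\vartheta_j=\rho/|z_j|$ gives
\begin{align*}
F_1(x+\rho e)=\lim_{j\to\infty}F_1\big((1-\vartheta_j)z_j+\vartheta_jx\big).
\end{align*}
As $F_1$ is Lipschitz and $\vartheta_j\to0$, the limit does not depend on $x$. So $F_1(x+\cdot)=F_1$ on $K$, and by real analyticity on $V$. Convolution with a Gaussian is injective on tempered measures on $V$. Hence $\zeta^x=\zeta$ for all $x\in\supp\zeta$.

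It follows that the support is a closed subgroup that spans $V$, and that $\zeta$ is a Haar measure on it. We conclude with Lemma~\ref{lem:local}(a). In regime (L), $\zeta$ is absolutely continuous on $V$, so the subgroup is $V$. In regime (W) it is discrete and $\zeta$ is its counting measure.
\end{proof}

\subsection{Alignment of the leading eigenvectors}

\begin{theorem}[Main result]
\label{th:main}
Consider weighted point sets in a fixed $\R^d$ that satisfy Eq.~\eqref{eq:regular}, and let $n\to\infty$ with $nh^s\to0$. The following are equivalent.
\begin{itemize}
\item[(i)] The Mat\'ern kernels $\Phi_\nu$, $\nu>0$, are aligned.
\item[(ii)] The Mat\'ern kernels $\Phi_\nu$, $\nu\in I$, are aligned for some set $I$ with an accumulation point in $(1,\infty)$.
\item[(iii)] The Gaussian kernels with shape parameters $\gamma=tn^{2/s}$, $t>0$, are aligned.
\item[(iv)] The dimension $s$ is an integer, and the data are asymptotically flat and uniform at scale $n^{-1/s}$.
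\end{itemize}
In this case the kernels in (i) are also aligned with those in (iii).
\end{theorem}

\begin{proof}
Assume (iv). It suffices to prove alignment along subsequences with $\PP_\ell\to\PP$. As $\theta$ is constant, each symbol in Eq.~\eqref{eq:symbols} is a strictly decreasing function of $|\xi|$ alone. So $\Sigma_T(a)$ does not depend on $T$, and Theorem~\ref{th:law} gives (i), (iii) and the last assertion. Clearly (i) implies (ii).

Assume (ii) or (iii). By Proposition~\ref{prop:homogeneous}, $s$ is an integer and the data are asymptotically flat. Fix a local limit. Under (ii), Corollary~\ref{cor:law} shows that $\theta$ is constant.

Under (iii), the fiber of $\Sigma_{G_t}(a)$ is $\{|\xi|^2<4t(\log\theta+b_t)\}$, where $b_t$ depends on $a$ but not on $\zeta$. Recall that $\theta$ is bounded above and below. For large $a$, all fibers for $t=1$ and $t=2$ are therefore nonempty. Theorem~\ref{th:law} gives $\log\theta+b_1=2(\log\theta+b_2)$ almost surely, so $\theta$ is constant.
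\end{proof}

\subsection{Alignment of the whole spectrum}

Eigenvectors with index of order $N$ resolve the individual points. Alignment is then much more restrictive.

\begin{theorem}
\label{th:whole}
Consider point sets in a fixed $\R^d$ that satisfy Eq.~\eqref{eq:regular} in regime (W). The Mat\'ern kernels $\Phi_\nu$, $\nu>0$, are aligned if and only if $s=1$ and the data are asymptotically equispaced.

In particular, for every quasi-uniform sequence in a bounded Lipschitz domain of dimension $d\ge2$, there are two Mat\'ern kernels that are not aligned for $n=N$.
\end{theorem}

\begin{proof}
Write $\sigma_\nu$, $y_\nu$ and $\Sigma_\nu$ for the objects that belong to $T_\nu$. If $s=1$, then $\sigma_\nu$ is strictly convex between two neighboring points of $\Gamma^*$ and symmetric about their midpoint. So on $\Sigma_\zeta$ it decreases strictly with $|\xi|$. If the data are asymptotically equispaced, then $\theta$ is constant and $\Sigma_\nu(a)$ does not depend on $\nu$. Theorem~\ref{th:law} gives alignment.

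Conversely, assume alignment and fix a local limit. It is concentrated on lattices by Proposition~\ref{prop:homogeneous}. By Theorem~\ref{th:law}, the sets $\Sigma_\nu(a)$ and $\Sigma_1(a)$ agree outside one null set for all $\nu\in\N$ and all rational $a\in(0,1)$. Let $u(\zeta,\xi)$ be the infimum of the rational $a$ with $(\zeta,\xi)\in\Sigma_1(a)$. Then $u$ is uniformly distributed on $(0,1)$. Since the decreasing function $y_\nu$ has only countably many jumps, $\sigma_\nu=y_\nu(u)$ almost everywhere. For almost every $\zeta$ and all $\nu\in\N$, this gives
\begin{align}
\label{eq:comonotone}
\sigma_\nu(\zeta,\xi)>\sigma_\nu(\zeta,\xi')\quad\Longrightarrow\quad\sigma_1(\zeta,\xi)\ge\sigma_1(\zeta,\xi'),
\end{align}
first for almost all $\xi,\xi'$, and by continuity for all nonzero interior points of $\Sigma_\zeta$.

If $|\xi|<|\xi'|$, then the left inequality holds for large $\nu$, because the term $\kappa=0$ dominates in Eq.~\eqref{eq:symbols}. By continuity, $\sigma_1(\zeta,\cdot)$ is radial near the origin. Suppose $s\ge2$. Complements of discrete sets in $V$ are connected, so analytic continuation shows that $\sigma_1(\zeta,\cdot)$ is invariant under all rotations of $V$. Then so is its set of singularities $\Gamma^*$, which is impossible. Hence $s=1$.

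Finally, as $a\to0$, the fiber of $\Sigma_\nu(a)$ is an interval of length $(2+o(1))(c_{\nu,1}\theta/y_\nu(a))^{1/(2\nu+1)}$. For rational $a$, these lengths agree for $\nu=1$ and $\nu=2$. So $\theta^{1/3-1/5}$ is the limit of a quantity that does not depend on $\zeta$, and $\theta$ is constant.
\end{proof}

\section{Examples for spectral alignment and its failure}
\label{sec:examples}

We start with random points, as used in the experiments of \cite{WI}. Rectifiable sets include Lipschitz domains, smooth manifolds and surfaces with edges or self-intersections.

\begin{cor}
\label{cor:random}
Let $E\subset\R^d$ be an $s$-rectifiable set. Let $\mu_*=\varrho\,\Hs|_E$ be a probability measure with $\mu_*(B_R(x))\asymp R^s$ for $x\in\supp\mu_*$ and $0<R\le1$. Let $X$ consist of $N$ independent samples from $\mu_*$ with equal weights, and let $n=n_N\to\infty$ with $n=o(N/\log N)$. Then almost surely, for all $\nu,\nu',a,b>0$,
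\begin{align*}
H_{T_\nu,T_{\nu'}}(a,b)\longrightarrow\int_E\min(a\varrho_\nu,\,b\varrho_{\nu'})\dd\Hs,\qquad\varrho_\nu:=\frac{\varrho^{s/(2\nu+s)}}{\int_E\varrho^{s/(2\nu+s)}\dd\Hs}.
\end{align*}
In particular, $\frac1{2n}\Vert P_\nu(1)-P_{\nu'}(1)\Vert_F^2$ tends to the total variation distance $\frac12\int_E|\varrho_\nu-\varrho_{\nu'}|\dd\Hs$. For $\nu\ne\nu'$ this vanishes if and only if $\varrho$ is constant $\mu_*$-almost everywhere.
\end{cor}

The proof is given in Appendix~\ref{sec:appendix}. For uniform samples from a cube, the corollary establishes the alignment observed in \cite{WI} in the range $1\ll n\ll N/\log N$. A nonuniform density changes the picture.

\begin{example}
Let $E=[0,1]$. Let $\varrho$ be constant on each half, and $64$ times larger on the right half than on the left. We compare the basic and the quadratic Mat\'ern kernel, so $\nu=\frac12$ and $\nu'=\frac52$. The two halves have the masses $\frac19,\frac89$ under $\varrho_\nu$ and $\frac13,\frac23$ under $\varrho_{\nu'}$. Hence
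\begin{align*}
H_{T_\nu,T_{\nu'}}(a,b)\longrightarrow\min\Big(\frac a9,\frac b3\Big)+\min\Big(\frac{8a}9,\frac{2b}3\Big).
\end{align*}
The heatmap concentrates on the two rays $j=i/3$ and $j=4i/3$, and its limit has no mass on the diagonal. The Rayleigh quotient inequality of \cite{WI} holds for these points as for all others, so it does not detect this difference.
\end{example}

For sets of non-integer dimension, such as the Cantor set or the Sierpi\'nski gasket, the failure is uniform. It cannot be repaired by any choice of weights that satisfies Eq.~\eqref{eq:regular}.

\begin{cor}
Let $s\notin\N$ and let $I\subset(1,\infty)$ be a nonempty open interval. There is $K=K(d,s,C_0,I)$ with the following property. For every weighted set in $\R^d$ that satisfies Eq.~\eqref{eq:regular} and every $n$ with $K\le n\le h^{-s}/K$, there are $\nu,\nu'\in I$ and $a\in[1/K,K]$ with
\begin{align*}
\Vert P_\nu(a)-P_{\nu'}(a)\Vert_F^2\ge n/K .
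\end{align*}
\end{cor}

\begin{proof}
Otherwise pick a counterexample for each $K=\ell\in\N$. This sequence is in regime (L) and satisfies condition (ii) of Theorem~\ref{th:main}. So $s\in\N$, a contradiction.
\end{proof}

\begin{rem}
It is essential that $d$ is fixed. Take the binary words of length $J$, and give two distinct words the distance $2^{-j/s}$ if they share exactly $j$ leading digits. With equal weights, Eq.~\eqref{eq:regular} holds for $h=2^{-J/s}$. Like every ultrametric space with $2^J$ points, this space embeds isometrically into $\R^{2^J-1}$ \cite{Lem}. For every positive decreasing radial kernel, the kernel matrix is a positive combination of the same nested projections, namely the averages over words with a common prefix. So all these matrices have one common ordered eigenbasis, for any $s>0$.
\end{rem}

\section{Conclusion and outlook}
\label{sec:conclusion}

For Ahlfors regular data in a fixed Euclidean space, spectral alignment is a property of the geometry of the data. The leading eigenspaces are asymptotically independent of the Mat\'ern smoothness exactly when the data are flat and uniform at the scale that these eigenspaces resolve. For flat data, the deviation from alignment is an explicit function of the density. Over the whole spectrum of a quasi-uniform set, only asymptotically equispaced points of dimension one align all Mat\'ern kernels.

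Several questions remain open. We derive flatness from infinitely many kernels, and we do not know whether two Mat\'ern kernels suffice. Our notion of flatness is an average at one scale, and we do not deduce rectifiability of an underlying measure. The proofs give no rates, so the width of the diagonal band in the aligned case is undetermined. Finally, independent random points are not quasi-uniform, and their eigenvectors with index of order $N$ are not covered.

\appendix

\section{Proof of Corollary~\ref{cor:random}}
\label{sec:appendix}

We verify the assumptions of Corollary~\ref{cor:law} with $\ell=N$. The samples $x_1,\dots,x_N$ are almost surely distinct.

\medskip\noindent\emph{Regularity.}
Put $h:=(K\log N/N)^{1/s}$. Given $x_i$, the number of other samples in $B_R(x_i)$ is binomial with mean $\asymp NR^s$. Let $K$ be large and $h\le R\le1$. By Chernoff's bound, this number is within a factor two of its mean, except with probability at most $N^{-4}$. We take a union bound over $i$ and over the radii $2^jh\le1$, and apply the Borel--Cantelli lemma. Almost surely, Eq.~\eqref{eq:regular} then holds for large $N$ with a deterministic $C_0$. Since $nh^s\to0$, we are in regime (L).

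\medskip\noindent\emph{The local limit.}
Put $\zeta_{x,r}:=r^{-s}\mu_*(x+r\,\cdot)$. After enlarging $C_0$, these measures lie in $\M$. Let $f$ be continuous with compact support. Given $x_i$, the variables $nf((x_j-x_i)/r)$, $j\ne i$, are independent and have mean $\int f\dd\zeta_{x_i,r}$. Their size and their variance are $O(n)$. By Bernstein's inequality, their average deviates from the mean by more than $\varepsilon$ with probability at most $2e^{-c_{f,\varepsilon}N/n}$. As $N/(n\log N)\to\infty$, this is summable in $N$ even after a union bound over $i$. The point $x_i$ itself contributes $O(n/N)$. Hence almost surely
\begin{align*}
\max_{i\le N}\Big|\int f\dd\eta^{x_i/r}-\int f\dd\zeta_{x_i,r}\Big|\longrightarrow0 .
\end{align*}
Countably many $f$ determine the topology of the compact space $\M$. So for every continuous $\Psi$ on $\M$, almost surely
\begin{align*}
\E_N\Psi=\frac1N\sum_{i=1}^N\Psi(\zeta_{x_i,r})+o(1)=\int\Psi(\zeta_{x,r})\dd\mu_*(x)+o(1).
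\end{align*}
The second equality follows from Hoeffding's inequality and the Borel--Cantelli lemma.

By rectifiability, for $\mu_*$-almost every $x$ there is an $s$-dimensional subspace $V(x)$ such that $\zeta_{x,r}\to\varrho(x)\Hs|_{V(x)}$ vaguely as $r\to0$ \cite[Theorem~2.83]{AFP}. We apply dominated convergence to a countable dense set of functions $\Psi$. It follows that almost surely $\PP_N$ converges to the law of $\varrho(x)\Hs|_{V(x)}$, where $x$ is drawn from $\mu_*$.

Thus Corollary~\ref{cor:law} applies with $\theta=\varrho(x)$. Since $p_\nu\dd\mu_*=\varrho_\nu\dd\Hs$ on $E$, it gives the stated formula. \qed

\end{document}
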